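\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\grad}{\nabla}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\btheta}{\bar{\theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{C\!E}
\newcommand{\eps}{\varepsilon}

\title{Sharp Aggregation Bounds for Exponential Family Markets\\ with Wealth Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When traders have exponential utility, the equilibrium state of an exponential family market is a weighted average of their natural parameters and the initial state. We extend this theorem to traders whose risk aversion varies with wealth. If each trader's absolute risk aversion varies by at most a factor $\kappa$, then every equilibrium lies within Kullback--Leibler divergence $(\kappa-1)J$ of an explicit weighted average, where $J$ measures the disagreement among the participants. The bound holds in every regular exponential family, for any number of traders and securities, and it is best possible for every value of $\kappa$ and $J$. For suitable weights it improves by a further factor that vanishes for Gaussian payoffs. We prove that averaging is exact if and only if utility is exponential, payoffs are Gaussian, or there is only one security. Both the bound and its optimality apply to the limits of repeated trading.
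\end{abstract}

\section{Introduction}

A prediction market is run in order to obtain a forecast, and the forecast is useful to the extent that one knows how it depends on the opinions of the traders. \citet{AKLS} found a setting in which this dependence can be written down. The securities pay the sufficient statistics of an exponential family, the market maker charges according to the log-partition function, and trader $i$ believes the member of the family with natural parameter $\htheta_i$. If the trader has exponential utility with coefficient $a_i$ and the market opens at $\htheta_0$, the equilibrium state is
\begin{equation}\label{eq:akls}
\btheta=\frac{\htheta_0+\sum_{i=1}^n\htheta_i/a_i}{1+\sum_{i=1}^n1/a_i}.
\end{equation}
Thus the market computes a logarithmic opinion pool.

The proof of~(\ref{eq:akls}) uses the fact that an exponential utility trader behaves the same way at every level of wealth. For other utilities the potential function behind the proof is unavailable, and the final state depends on the order in which the traders arrive~\citep{SV,YGWW}. No formula in the beliefs alone can then be exact. One can still ask how far the equilibria can be from~(\ref{eq:akls}), and for which markets they remain weighted averages of some kind.

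We answer both questions for traders whose absolute risk aversion is an arbitrary function of wealth with values in $[a_i,\kappa a_i]$. Let $J$ be the average divergence from the pool $p_{\btheta}$ to the distributions being pooled, with the weights of~(\ref{eq:akls}). Our main theorem says that every equilibrium state $\theta^*$ satisfies
\begin{equation}\label{eq:headline}
\KL(p_{\theta^*}\,\|\,p_{\btheta})\;\le\;(\kappa-1)\,J .
\end{equation}
For $\kappa=1$ this is~(\ref{eq:akls}). The market may be incomplete, the payoffs may be unbounded, and neither the stakes nor the disagreement need be small. Section~\ref{sec:model} describes the model, and the results are organized as follows.
\begin{itemize}
\item Section~\ref{sec:main} proves~(\ref{eq:headline}). It also shows that, after replacing each $a_i$ by a suitable number in $[a_i,\kappa a_i]$, the bound improves to $\rho\,(\kappa-1)J$. Here $\rho\in[0,1]$ depends only on the family, and is small when the payoffs are nearly Gaussian. A version of~(\ref{eq:headline}) holds for arbitrary beliefs and cost functions.
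\item Section~\ref{sec:repeated} shows that myopic trading converges to an equilibrium in any order in which every trader keeps returning. On a finite outcome space, every equilibrium is such a limit.
\item Section~\ref{sec:sharp} shows that~(\ref{eq:headline}) is optimal for every $\kappa$ and every $J$. This remains so if $\btheta$ is replaced by the best affine combination of $\htheta_0,\dots,\htheta_n$, chosen after seeing the equilibrium.
\item Section~\ref{sec:exact} determines when the error is always zero. Apart from exponential utility, this happens only with Gaussian payoffs or a single security.
\end{itemize}

\textbf{Related Work.}
The link between exponential utility and logarithmic pooling goes back to \citet{Wilson} and, for prediction markets, to \citet{PW}. Formula~(\ref{eq:akls}) and the notion of an effective belief, on which our proof is built, are from~\citep[Sec.~5]{AKLS}. \citet{HS} and \citet{FR} treat traders who minimize risk measures. \citet{DLRV} characterize the equilibrium prices of exponential utility traders under a general cost function as the solution of a convex program. All of these models exclude wealth effects.

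The closest work that allows wealth effects is that of \citet{SV}, for binary markets, and \citet{YGWW}, for complete markets on finitely many outcomes. Both prove that prices converge. Yu et al.\ also describe the limit under power utility by a system of equations, and show that the influence of the trading order fades in large populations. Both papers propose weighted means as approximations to the limiting price and assess their accuracy numerically. We are not aware of an earlier error bound valid for every finite population and every family. The convergence statement in Section~\ref{sec:repeated} adapts these results to incomplete markets with unbounded payoffs.

\citet{CD} show that a binary logarithmic market scoring rule (LMSR) acts as a logarithmic pool with fixed weights exactly under exponential utility. In Section~\ref{sec:exact} the weights may depend on everything, so the question there has content only with two or more securities. \citet{Gollier} studies how disagreement affects the belief of a representative agent under general utilities and complete risk sharing. \citet{Xing} proves stability of a single investor's problem as the utility approaches an exponential one. The special role of Gaussian payoffs is familiar from mean-variance analysis~\citep{Lintner}; what is new in Section~\ref{sec:exact} is the converse. Our main tools are Pratt's comparison of certainty equivalents~\citep{Pratt}, the duality between exponential utility and relative entropy~\citep{Frittelli}, and the Pythagorean identity for relative entropy~\citep{Csiszar}.

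\section{Exponential Family Markets with Wealth Effects}\label{sec:model}

\subsection{The Market}

Let $\nu$ be a measure on an outcome space $\mX$, and let $\phi:\mX\to\bR^d$ list the payoffs of $d$ securities. Put
\[
T(\theta)=\log\int_{\mX}e^{\la\theta,\phi\ra}\,d\nu,\qquad
\Theta=\{\theta:T(\theta)<\infty\},\qquad
p_\theta=e^{\la\theta,\phi\ra-T(\theta)} .
\]
We assume that the family is regular ($\Theta$ is nonempty and open) and minimal ($\la v,\phi\ra$ is not $\nu$-almost everywhere constant for any $v\neq0$). Then $T$ is lower semicontinuous on $\bR^d$, and smooth and strictly convex on $\Theta$. Its derivatives at $\theta$ are the cumulants of $\phi$ under $p_\theta$~\citep{BN}. For $\theta\in\Theta$ we write
\begin{equation}\label{eq:kl}
\KL(\theta\|\eta)=T(\eta)-T(\theta)-\la\eta-\theta,\grad T(\theta)\ra .
\end{equation}
This equals $\KL(p_\theta\|p_\eta)$ for $\eta\in\Theta$ and $+\infty$ otherwise. As a function of $\eta$ it is convex and lower semicontinuous with unique minimizer $\theta$, so its sublevel sets are compact subsets of $\Theta$. If $Q$ is a probability measure with $\E_Q\phi=\grad T(\theta)$, then integrating $\log(p_\theta/p_\eta)$ against $Q$ gives
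\begin{equation}\label{eq:pyth}
\KL(Q\|p_\eta)=\KL(Q\|p_\theta)+\KL(\theta\|\eta)\qquad(\eta\in\Theta).
\end{equation}

In state $\theta$ the prices are $\grad T(\theta)$. A bundle $\gamma$ costs $T(\theta+\gamma)-T(\theta)$ and moves the state to $\theta+\gamma$. We omit the liquidity parameter, since it amounts to a change in the unit of money and leaves $\kappa$ unchanged.

\subsection{Traders with Bounded Risk Aversion}

\begin{definition}
Let $a>0$ and $\kappa\ge1$. A differentiable $u:\bR\to\bR$ with $u'>0$ is an \emph{$(a,\kappa)$-utility} if all difference quotients of $h=-\log u'$ lie in $[a,\kappa a]$.
\end{definition}

For smooth $u$ this says that $a\le-u''/u'\le\kappa a$. Such a utility is strictly concave and bounded above, and we normalize it so that $\sup u=0$. For a random wealth $W$, define the certainty equivalents
\[
V(W)=u^{-1}(\E\,u(W)),\qquad \CE_s(W)=-\tfrac1s\log\E\,e^{-sW},
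\]
with values in $[-\infty,\infty)$. Expectations are taken under the trader's belief.

\begin{lemma}\label{lem:ce}
For an $(a,\kappa)$-utility, any $W$, and any constant $t\ge0$,
\[
\CE_{\kappa a}(W)\le V(W)\le\CE_a(W),\qquad V(W)+t/\kappa\le V(W+t)\le V(W)+\kappa t .
\]
\end{lemma}
\begin{proof}
The first pair is Pratt's comparison. Since $u'(w)e^{aw}$ is nonincreasing, $u(w)$ is an increasing concave function of $-e^{-aw}$. Likewise $-e^{-\kappa aw}$ is an increasing concave function of $u(w)$. Now apply Jensen's inequality.

For the second pair, $-u(w)=\int_w^\infty u'$ lies between $u'(w)/(\kappa a)$ and $u'(w)/a$. Hence $L=-\log(-u)$ has slope in $[a,\kappa a]$. Replacing $W$ by $W+t$ raises $L(V(W))=-\log\E\,e^{-L(W)}$ by an amount in $[at,\kappa at]$, and so raises $V(W)$ by an amount in $[t/\kappa,\kappa t]$.
\end{proof}

A \emph{position} is a pair $(\delta,c)$ of shares and cash. It yields wealth $W=c+\la\delta,\phi\ra$, and its \emph{value} at prices $\mu$ is $c+\la\delta,\mu\ra$. Expected utility is upper semicontinuous in the position by Fatou's lemma, and strictly concave where finite by minimality. We call a position \emph{optimal at $\mu$} if $V(W)$ is finite and no position of the same value has a larger certainty equivalent. There is at most one optimal position of each value.

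There are $n$ traders. Trader $i$ has an $(a_i,\kappa)$-utility, a fixed belief $p_{\htheta_i}$, and certainty equivalent $V_i$. The initial state is $\htheta_0\in\Theta$. A \emph{profile} $\xi$ is a list of positions $\xi_i=(\delta_i,c_i)$ whose state $\htheta_0+\sum_i\delta_i$ lies in $\Theta$. It is an \emph{equilibrium} if every $V_i(\xi_i)$ is finite and no trader gains from a further trade with the market maker. We place no restriction on the cash, so this covers both the Nash equilibria of~\citep{AKLS} and the market-maker equilibria of~\citep{DLRV}.

\begin{lemma}\label{lem:taker}
A trader with finite $V(W)$ has no profitable trade in state $\theta$ if and only if her position is optimal at $\mu=\grad T(\theta)$.
\end{lemma}
\begin{proof}
A bundle $\gamma$ costs at least $\la\gamma,\mu\ra$, which proves the ``if'' part. Conversely, suppose $V(W+\la\gamma,\phi-\mu\ra)>V(W)$. By Lemma~\ref{lem:ce} the inequality survives a small deduction $\eps>0$. By concavity, $W+t(\la\gamma,\phi-\mu\ra-\eps)$ is then strictly better than $W$ for all $t\in(0,1]$. For small $t$ the bundle $t\gamma$ costs at most $t(\la\gamma,\mu\ra+\eps)$, so buying it is profitable.
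\end{proof}

Finally, we record a formula. Let $\mu=\grad T(\theta)$ and $D=\KL(\theta\|\cdot)$. Under the belief $\htheta$ we have $\log\E\,e^{-s\la\gamma,\phi\ra}=T(\htheta-s\gamma)-T(\htheta)$, so~(\ref{eq:kl}) gives
\begin{equation}\label{eq:cara}
\CE_s\big(m+\la\gamma,\phi-\mu\ra\big)=m+\frac{D(\htheta)-D(\htheta-s\gamma)}{s}.
\end{equation}

\section{Equilibrium Market State under Bounded Risk Aversion}\label{sec:main}

\subsection{The Effective Belief}

An exponential utility trader who holds $\delta$ acts as though she held nothing and believed $\htheta-a\delta$. In equilibrium this effective belief coincides with the market state~\citep{AKLS}. For other utilities we will show that the effective belief is closer to the state than the true belief is, by a definite factor. The factor involves the following constant of the family.

\begin{definition}\label{def:rho}
Let $\rho$ be the least nonnegative number such that
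\[
\KL(\theta\|\eta)\le\rho\,\KL(Q\|p_\eta)
\]
for all $\theta,\eta\in\Theta$, $v\ne0$ and probability measures $Q$ with the following properties: $\KL(Q\|p_\eta)$ is finite, the density of $Q$ relative to $p_\eta$ is a function of $\la v,\phi\ra$, $\E_Q\phi=\grad T(\theta)$, and $\la v,\grad T(\theta)\ra=\la v,\grad T(\eta)\ra$.
\end{definition}

In words, we reweight $p_\eta$ by a function of one portfolio's payoff, keeping that portfolio's price fixed, and ask how far the other prices can move. By~(\ref{eq:pyth}), $\rho\le1$ in every family.

\begin{lemma}\label{lem:eff}
Suppose a trader with an $(a,\kappa)$-utility and belief $\htheta$ holds a position $(\delta,c)$ that is optimal at $\mu=\grad T(\theta)$, and let $D=\KL(\theta\|\cdot)$. Then
\begin{equation}\label{eq:eff}
(1+\eps)\,D(\htheta-s\delta)\le\eps\,D(\htheta)
\end{equation}
holds {\rm(a)} with $\eps=\kappa-1$ and $s=a$, and {\rm(b)} with $\eps=\rho(\kappa-1)$ and some $s\in[a,\kappa a]$.
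\end{lemma}
\begin{proof}
Let $m$ be the value of the position, so that $W=m+\la\delta,\phi-\mu\ra$. By Lemma~\ref{lem:ce} and~(\ref{eq:cara}),
\begin{equation}\label{eq:upper}
V(W)\le m+\frac{D(\htheta)-D(\htheta-a\delta)}{a}.
\end{equation}
The trader could instead hold $\gamma=(\htheta-\theta)/(\kappa a)$ at the same value, so
\[
V(W)\ge\CE_{\kappa a}\big(m+\la\gamma,\phi-\mu\ra\big)=m+\frac{D(\htheta)}{\kappa a}.
\]
Comparing the two bounds proves (a).

We first prove (b) assuming the first-order condition: there is a probability measure $Q$ with density proportional to $u'(W)p_{\htheta}$, and $\E_Q\phi=\mu$. If $\delta=0$, then $\htheta=\theta$ and there is nothing to prove. Otherwise let $s$ minimize $D(\htheta-s\delta)$ over $\bR$, and put $\eta=\htheta-s\delta\in\Theta$. Then $\la\delta,\grad T(\eta)\ra=\la\delta,\mu\ra$, so $W$ has the same mean under $Q$ and $p_\eta$. The density of $Q$ relative to $p_\eta$ is proportional to $e^{sW-h(W)}$. If $s\notin[a,\kappa a]$, this is a strictly monotone function of the nonconstant variable $W$, and the two means would differ. Hence $s\in[a,\kappa a]$.

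The logarithm of the density of $Q$ relative to any member of the family is $O(1+\|\phi\|)$, and so is $Q$-integrable. Let $K=\KL(Q\|p_\theta)$, let $q$ be the density of $Q$ relative to $p_{\htheta}$, and consider the wealth
\[
W'=m+\frac{\KL(Q\|p_{\htheta})-\log q}{\kappa a}.
\]
It need not be attainable in the market. However, $\E_QW'=m=\E_QW$, so concavity gives
\[
\E\,u(W')\le\E\,u(W)+\E[u'(W)(W'-W)]=\E\,u(W).
\]
Using $\E\,q=1$ and~(\ref{eq:pyth}), we obtain
\[
V(W)\ge\CE_{\kappa a}(W')=m+\frac{K+D(\htheta)}{\kappa a}.
\]
Together with~(\ref{eq:upper}) and $D(\eta)\le D(\htheta-a\delta)$, this gives $K+D(\htheta)\le\kappa(D(\htheta)-D(\eta))$. Equivalently,
\[
\KL(Q\|p_\eta)=K+D(\eta)\le(\kappa-1)\big(D(\htheta)-D(\eta)\big).
\]
Definition~\ref{def:rho} with $v=\delta$ gives $D(\eta)\le\rho\,\KL(Q\|p_\eta)$, and~(\ref{eq:eff}) follows.

It remains to remove the first-order condition, which may fail if $\delta$ lies on the boundary of the set where expected utility is finite. Let $u_N$ be the $(a,\kappa)$-utility that equals $u$ on $[-N,\infty)$ and has risk aversion $a$ below $-N$. Then $u_N$ decreases to $u$, and $u_N'(w)\le C_Ne^{-aw}$ for a constant $C_N$. Put $f_N(\gamma)=\E\,u_N(m+\la\gamma,\phi-\mu\ra)$, and define $f$ from $u$ in the same way. By Lemma~\ref{lem:ce} and~(\ref{eq:cara}), the set $\{f_N\ge f_N(0)\}$ lies in the compact set
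\[
\Gamma=\{\gamma:D(\htheta-a\gamma)\le D(\htheta)\}.
\]
So $f_N$ has a maximizer $\delta_N\in\Gamma$. We may differentiate $f_N$ under the expectation on the open set $\{\gamma:\htheta-a\gamma\in\Theta\}\supset\Gamma$. Hence $\delta_N$ satisfies the first-order condition for $u_N$, and~(\ref{eq:eff}) holds for $\delta_N$ and some $s_N\in[a,\kappa a]$.

Pass to a subsequence along which $(\delta_N,s_N)\to(\delta',s)$. For $N\ge N_0$ we have $f_{N_0}(\delta_N)\ge f_N(\delta_N)\ge f_N(\delta)\ge f(\delta)$. Upper semicontinuity gives $f_{N_0}(\delta')\ge f(\delta)$, and monotone convergence gives $f(\delta')\ge f(\delta)$. Thus $\delta'=\delta$. Since $D$ is lower semicontinuous,~(\ref{eq:eff}) passes to the limit.
\end{proof}

\subsection{The Aggregation Bound}

Given positive numbers $\vec s=(s_1,\dots,s_n)$, let $(\pi_0,\dots,\pi_n)$ be the probability vector proportional to $(1,1/s_1,\dots,1/s_n)$. The \emph{pool} and the \emph{disagreement} are
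\[
\btheta(\vec s)=\sum_{i=0}^n\pi_i\htheta_i,\qquad
J(\vec s)=\sum_{i=0}^n\pi_i\,\KL(\btheta(\vec s)\|\htheta_i)=\sum_{i=0}^n\pi_iT(\htheta_i)-T(\btheta(\vec s)).
\]

\begin{theorem}\label{thm:main}
Suppose each trader $i$ has an $(a_i,\kappa)$-utility, and let $\theta^*$ be the state of any equilibrium.
\begin{enumerate}
\item[\rm(a)] With $\vec a=(a_1,\dots,a_n)$,
\[
\KL\big(\theta^*\,\|\,\btheta(\vec a)\big)\le(\kappa-1)\,J(\vec a).
\]
\item[\rm(b)] There are $s_i\in[a_i,\kappa a_i]$ such that
\[
\KL\big(\theta^*\,\|\,\btheta(\vec s)\big)\le\rho\,(\kappa-1)\,J(\vec s).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:taker}, Lemma~\ref{lem:eff} applies to every trader with $D=\KL(\theta^*\|\cdot)$. Take $\eps$ and $s_i$ from the corresponding part of that lemma, and abbreviate $\btheta=\btheta(\vec s)$ and $J=J(\vec s)$. Since $\theta^*=\htheta_0+\sum_i\delta_i$ and $\pi_is_i=\pi_0$,
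\[
\btheta=\pi_0\theta^*+\sum_{i=1}^n\pi_i(\htheta_i-s_i\delta_i).
\]
The function $D$ is convex and nonnegative, and it vanishes at $\theta^*$. Therefore
\[
(1+\eps)D(\btheta)\le\sum_{i=1}^n\pi_i(1+\eps)D(\htheta_i-s_i\delta_i)\le\eps\sum_{i=0}^n\pi_iD(\htheta_i)=\eps\big(D(\btheta)+J\big),
\]
where the last step holds because $D-T$ is affine. Hence $D(\btheta)\le\eps J$.
\end{proof}

In part (a) the pool and the bound do not depend on the traders' cash or on the history of trade. By Pinsker's inequality, a security with payoffs in $[0,1]$ is priced within $\sqrt{(\kappa-1)J(\vec a)/2}$ of its price under~(\ref{eq:akls}). The case $n=1$ describes a single trade from state $\theta$, for which the pool is $(\htheta+a\theta)/(1+a)$. So the theorem contains the one-trader result of~\citep{AKLS} as well as the equilibrium formula.

\subsubsection*{Other Beliefs and Cost Functions}

Part (a) has a form that does not refer to exponential families. Let the beliefs be arbitrary probability measures $P_i$. Let the market maker use any convex cost function $C$ that is finite at $\htheta_0$ and differentiable at the equilibrium state $\theta^*$. Define the nonnegative functions
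\[
I_0(\mu)=\sup_\gamma\,\big[\la\gamma,\mu\ra-C(\htheta_0+\gamma)+C(\htheta_0)\big],\qquad
I_i(\mu)=\sup_\gamma\,\big[\la\gamma,\mu\ra-\log\E_{P_i}e^{\la\gamma,\phi\ra}\big],
\]
and let $F=I_0+\sum_{i\ge1}I_i/a_i$. Under exponential utility the equilibrium prices minimize $F$; compare~\citep[Thm.~4.2]{DLRV}. With wealth effects they minimize it up to a factor $\kappa$.

\begin{prop}
If each trader $i$ has an $(a_i,\kappa)$-utility, the equilibrium prices $\mu^*=\grad C(\theta^*)$ satisfy $F(\mu^*)\le\kappa\inf F$.
\end{prop}
\begin{proof}
Lemmas~\ref{lem:ce} and~\ref{lem:taker} hold with the same proofs. Let $m_i$ be the value of trader $i$'s position at $\mu^*$, and $W_i$ her wealth. For every $\mu$,
\[
m_i+\frac{I_i(\mu^*)}{\kappa a_i}=\sup_\gamma\CE_{\kappa a_i}\big(m_i+\la\gamma,\phi-\mu^*\ra\big)\le V_i(W_i)\le\CE_{a_i}(W_i)\le m_i+\la\delta_i,\mu-\mu^*\ra+\frac{I_i(\mu)}{a_i}.
\]
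The last step takes $\gamma=-a_i\delta_i$ in the definition of $I_i(\mu)$. The supremum defining $I_0(\mu^*)$ is attained at $\gamma=\sum_i\delta_i$, so $\la\sum_i\delta_i,\mu-\mu^*\ra\le I_0(\mu)-I_0(\mu^*)$. Summing over $i$ gives $I_0(\mu^*)+\kappa^{-1}\sum_{i\ge1}I_i(\mu^*)/a_i\le F(\mu)$, and the left side is at least $F(\mu^*)/\kappa$.
\end{proof}

\subsection{Examples: Nearly Gaussian Payoffs and Power Utility}

If $d=1$, the conditions of Definition~\ref{def:rho} force $\theta=\eta$, so $\rho=0$. The next result gives a bound that is independent of the dimension.

\begin{prop}\label{prop:rho}
Suppose that under one (equivalently, every) member of the family, $\phi$ has a Lebesgue density $e^{-U}$ on $\bR^d$ with $U\in C^2$ and $A\preceq\grad^2U\preceq\chi A$ for a positive definite matrix $A$. Then
\[
\rho\le\min\big\{(\chi-1)^2/4,\;1-1/\chi\big\}.
\]
In particular $\rho=0$ for Gaussian payoffs.
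\end{prop}
\begin{proof}
After a linear change of securities, $A$ is the identity. Take $\theta,\eta,v,Q$ as in Definition~\ref{def:rho}, and regard $P=p_\eta$ and $Q$ as laws of $\phi$, with $P$ having density $e^{-U}$. Put $S=\KL(Q\|P)$ and $b=\E_Q\phi-\E_P\phi$. We use two standard facts about densities $e^{-U}$ with $\grad^2U\succeq\mathrm{Id}$. Their covariance is at most $\mathrm{Id}$~\citep{BL}, and $|\E_Qf-\E_Pf|\le\sqrt{2S}$ for every $1$-Lipschitz $f$~\citep{BE,BG}.

Let $I$ be the convex conjugate of $\gamma\mapsto\log\E_Pe^{\la\gamma,\phi-\E_P\phi\ra}$. Then $I(0)=0$ and $I(b)=\KL(\theta\|\eta)$. By Jensen's inequality, every measure with mean $\E_P\phi+y$ has divergence at least $I(y)$ from $P$. Since $\grad^2T\preceq\mathrm{Id}$ on $\Theta=\bR^d$, the function $I(y)-\|y\|^2/2$ is convex.

Because $\la b,v\ra=0$, the density $dQ/dP$ is constant on lines parallel to $b$. Also $\grad U$ is Lipschitz, hence integrable under $P$ and $Q$. Integrating along these lines gives
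\begin{equation}\label{eq:parts}
\E_Q\la b,\grad U\ra=\E_P\la b,\grad U\ra=0 .
\end{equation}
Translating $Q$ by $tb$ changes its divergence from $P$ by $\E_Q[U(\phi+tb)-U(\phi)]$, which by~(\ref{eq:parts}) is at most $\chi t^2\|b\|^2/2$. The same applies to translates of $P$. Hence
\begin{equation}\label{eq:shift}
I(b)\le\chi\|b\|^2/2,\qquad I((1+t)b)\le S+\chi t^2\|b\|^2/2 .
\end{equation}

The map $y\mapsto\grad U(y)-\frac{\chi+1}2y$ is $\frac{\chi-1}2$-Lipschitz, so~(\ref{eq:parts}) gives $(\chi+1)\|b\|^2\le(\chi-1)\|b\|\sqrt{2S}$. By~(\ref{eq:shift}),
\[
I(b)\le\chi\Big(\frac{\chi-1}{\chi+1}\Big)^2S\le\frac{(\chi-1)^2}4\,S .
\]
For the other bound we may assume $\chi>1$. Take $t=1/(\chi-1)$, so that $t(1+t)=\chi t^2$. Convexity of $I(y)-\|y\|^2/2$ gives $I((1+t)b)\ge(1+t)I(b)+t(1+t)\|b\|^2/2$. Then~(\ref{eq:shift}) yields $I(b)\le S/(1+t)=(1-1/\chi)S$.
\end{proof}

\begin{example}
When payoffs are bounded, only the risk aversion on the range of a trader's equilibrium wealth matters. Indeed, we can continue $h$ linearly outside that range without disturbing the first-order condition. To illustrate, take the classical LMSR on a finite outcome space, and traders with risk aversion $r/w$ at wealth $w>0$. (The case $r=1$ is logarithmic utility.) Suppose that on the log odds of any two outcomes, $p_{\htheta_0},\dots,p_{\htheta_n}$ differ by at most $\Delta$.

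Consider an equilibrium with positive wealths $W_i$. Fix outcomes $x,x'$, and let $l_i$ and $l^*$ be their log odds under $\htheta_i$ and $\theta^*$. The first-order conditions and the definition of the state give
\[
l_i-l^*=r\log\frac{W_i(x)}{W_i(x')}\quad(i\ge1),\qquad l^*-l_0=\sum_{i\ge1}\big(W_i(x)-W_i(x')\big).
\]
These equations rule out $l^*$ lying above, or below, all of $l_0,\dots,l_n$. So $W_i(x)/W_i(x')\le e^{\Delta/r}$. Theorem~\ref{thm:main} then bounds the divergence from the pool with coefficients $a_i=r/\max W_i$ by $(e^{\Delta/r}-1)J(\vec a)$.
\end{example}

\section{Repeated Trading}\label{sec:repeated}

We now connect equilibria to the trading process. Trader $i$ starts with cash $c_i^0$ and no shares. The traders arrive in a fixed order in which each appears infinitely often, and each arrival makes the trade that maximizes her expected utility. Trades preserve the \emph{total} $\Pi(\xi)=\sum_ic_i+T(\theta)$ of a profile with state $\theta$. The following form of the first welfare theorem takes the place of a potential function.

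\begin{lemma}\label{lem:welfare}
Let $\xi,\xi'$ be profiles with $\Pi(\xi')\le\Pi(\xi)$, and let $\mu$ be the prices at $\xi$. Suppose that for each $i$ either $\xi_i'=\xi_i$, or else $\xi_i$ is optimal at $\mu$ and $V_i(\xi_i')\ge V_i(\xi_i)$. Then $\xi'=\xi$.
\end{lemma}
\begin{proof}
If $\xi_i'\neq\xi_i$, then $\xi_i'$ has strictly greater value at $\mu$. Equal value would contradict uniqueness of the optimum, and with smaller value we could add cash to $\xi_i'$ and beat $\xi_i$. On the other hand, the changes in value sum to
\[
\sum_i(c_i'-c_i)+\la\theta'-\theta,\mu\ra\le T(\theta)-T(\theta')+\la\theta'-\theta,\mu\ra\le0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Fix any such order of arrival.
\begin{enumerate}
\item[\rm(a)] Each arrival has a unique optimal trade, and the profiles converge to an equilibrium.
\item[\rm(b)] If $\mX$ is finite, every equilibrium is the limit for some initial cash vector $c^0$.
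\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $D_0=\KL(\htheta_0\|\cdot)$, and consider a profile $\xi$ with state $\theta$ and the same total as the initial profile. Its values at the initial prices sum to $\sum_ic_i^0-D_0(\theta)$. Summing the bounds $V_i\le\CE_{a_i}$ and using~(\ref{eq:cara}), we get
\begin{equation}\label{eq:apriori}
\sum_i\big(V_i(\xi_i)-c_i^0\big)+D_0(\theta)+\sum_i\frac{D_0(\htheta_i-a_i\delta_i)}{a_i}\;\le\;B:=\sum_i\frac{D_0(\htheta_i)}{a_i}
\end{equation}
whenever $V_i(\xi_i)\ge c_i^0$ for all $i$. For such profiles the shares are bounded and $\theta$ lies in a compact subset of $\Theta$. The cash is bounded below, because $V_i$ is at most expected wealth, and hence also above, because the total is fixed. So these profiles form a compact set. Optimal trades therefore exist by upper semicontinuity, and they are unique by strict concavity. Writing $\xi^t$ and $\theta^t$ for the profile and state after $t$ trades, $V_i(\xi_i^t)$ increases to a finite limit $\bar V_i$. Every limit point $\xi$ satisfies $V_i(\xi_i)\ge\bar V_i$.

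Suppose trader $i$ makes trade $t+1$. By Lemma~\ref{lem:taker} her new position is optimal at $\grad T(\theta^{t+1})$. At these prices its value exceeds that of her old position by $\KL(\theta^{t+1}\|\theta^t)$. By Lemma~\ref{lem:ce}, $V_i$ rises by at least $\KL(\theta^{t+1}\|\theta^t)/\kappa$. These divergences therefore tend to zero, and compactness gives $\xi^{t+1}-\xi^t\to0$.

Let $\xi=\lim_k\xi^{t_k}$ be a limit point, with prices $\mu$. Call trader $i$ \emph{settled} if $V_i\le\bar V_i$ for all positions having the same value as $\xi_i$ at $\mu$. In that case $\xi_i$ is optimal at $\mu$ and $V_i(\xi_i)=\bar V_i$. Suppose some trader is unsettled, and let $t_k'\ge t_k$ be the first time at which an unsettled trader is about to trade. Along a subsequence this is always the same trader $j$, and $\xi^{t_k'}$ converges to some $\xi'$. The unsettled traders hold the same positions in $\xi'$ and $\xi$, so $\xi'=\xi$ by Lemma~\ref{lem:welfare}. Thus $\xi^{t_k'+1}\to\xi$ as well. Let $\mu^k$ be the prices and $m^k$ the value of $j$'s position at time $t_k'+1$. She has just traded, so
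\[
V_j\big(m^k+\la\gamma,\phi-\mu^k\ra\big)\le\bar V_j\qquad\text{for all }\gamma .
\]
For fixed $\gamma$ only the cash term depends on $k$, so Lemma~\ref{lem:ce} lets us pass to the limit. Hence $j$ is settled, a contradiction. All traders are therefore settled, and $\xi$ is an equilibrium. By Lemma~\ref{lem:welfare} it is the only limit point.

(b) Write $\xi(c^0)$ for the limit and $\bar V(c^0)$ for its vector of certainty equivalents. Since $\mX$ is finite, each $V_i$ is continuous. Optimal trades are unique and locally bounded, so each $\xi^t$ is continuous in $c^0$. Let $c^k\to c^0$. The profiles $\xi(c^k)$ are bounded by~(\ref{eq:apriori}); let $\xi'$ be a limit point. Each trader does at least as well in $\xi(c^k)$ as after $t$ trades from $c^k$. Letting $k\to\infty$ and then $t\to\infty$ gives $V_i(\xi_i')\ge\bar V_i(c^0)$. The totals of $\xi'$ and $\xi(c^0)$ agree, so $\xi'=\xi(c^0)$ by Lemma~\ref{lem:welfare}. Thus $\bar V$ is continuous.

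Let $\xi^*$ be an equilibrium with certainty equivalents $V^*$. By~(\ref{eq:apriori}), $\bar V(c)-c\in[0,B]^n$ for all $c$. So $c\mapsto V^*-(\bar V(c)-c)$ maps the cube $V^*-[0,B]^n$ continuously into itself, and Brouwer's theorem gives $c^0$ with $\bar V(c^0)=V^*$. Now $\xi(c^0)$ and $\xi^*$ are equilibria with the same certainty equivalents. Lemma~\ref{lem:welfare}, with the one of larger total in the role of $\xi$, shows that they are equal.
\end{proof}

\section{Optimality of the Bound}\label{sec:sharp}

Divergence is locally quadratic, so one might expect an error of order $(\kappa-1)^2$, at least when $J$ is small. One might also hope that better weights would reduce the error. In the worst case neither is true.

\begin{theorem}\label{thm:sharp}
Let $\kappa>1$, $a>0$ and $\ell>0$. There is a sequence of markets on finite outcome spaces, each with an equilibrium state $\theta^*$, such that
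\[
J(\vec a)\to\ell\qquad\text{and}\qquad\min_{\theta}\KL(\theta^*\|\theta)\to(\kappa-1)\ell,
\]
where $\theta$ ranges over the affine hull of $\htheta_0,\dots,\htheta_n$. In each market all traders have the same $(a,\kappa)$-utility, and its risk aversion is nonincreasing in wealth.
\end{theorem}
\begin{proof}
Let $n$ be large, and set
\[
M=\ell n,\quad k=n^{1/4},\quad R=n^{1/2},\quad H=n^{3/2},\quad\beta=\frac{(\kappa-1)(1-1/k)M-2R}{H+R}.
\]
Then $\beta>0$, $\beta\to0$, and $\beta H/n\to(\kappa-1)\ell$. Let $g(t)=(\kappa-1)\min(t+M,0)$, and give each of $n$ traders the utility with $h(w)=aw+g(aw)$. Its risk aversion is $\kappa a$ below $-M/a$ and $a$ above.

\emph{The market.} Outcomes are pairs $(j,\omega)$ with \emph{block} $j\in\{1,\dots,n\}$ and \emph{type} $\omega\in\{1,2,3,4\}$. Define the following functions of the type.
\[
\begin{array}{c|cccc}
\omega&1&2&3&4\\\hline
y&0&-M&-kM&0\\
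r&R&-R&R&-H\\
z=r+g(y)&R&-R&R-(\kappa-1)(k-1)M&-H\\
\sigma&1-1/k+\beta&-1&1/k&-\beta
\end{array}
\]
Direct calculation, using the choice of $\beta$ for the last sum, gives
\begin{equation}\label{eq:orth}
\sum_\omega\sigma=\sum_\omega\sigma y=\sum_\omega\sigma z=0 .
\end{equation}
Since $\sigma$ and $r$ have the same signs, $q=\sigma/(e^r-1)$ is positive. Let $\nu$ be the probability measure with $\nu(j,\omega)$ proportional to $q(\omega)$. Under $\nu$, type 2 has probability $1-o(1)$, type 4 has probability $(1+o(1))\beta$, and types 1 and 3 have probability $O(e^{-R})$. Each block has two securities, which pay $y(\omega)$ and $z(\omega)$ on that block and nothing elsewhere. The family is minimal because $1,y,z$ are linearly independent.

\emph{The equilibrium.} Put
\[
v=-\frac1{n-1}\Big(y+\frac{az}{n+a}\Big).
\]
Then $v(2)\to\ell$, both $v(1)$ and $v(4)$ tend to $0$, and $0<v(3)=O(k)$. In particular $g(v)=0$. Give the traders zero cash, and define their shares and beliefs by
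\[
a\la\delta_i,\phi\ra=\begin{cases}y&\text{on block }i,\\ v&\text{elsewhere,}\end{cases}\qquad
\la\htheta_i,\phi\ra=\begin{cases}y+z&\text{on block }i,\\ v&\text{elsewhere.}\end{cases}
\]
Let $\htheta_0$ be the average of $\htheta_1,\dots,\htheta_n$. On every block,
\[
\la\htheta_0,\phi\ra=\frac{z}{n+a}=-\sum_i\la\delta_i,\phi\ra .
\]
So the state is $\theta^*=0$, whose distribution is $\nu$. The function $u'(W_i)p_{\htheta_i}$ is proportional to the function that equals $e^{z-g(y)}=e^r$ on block $i$ and $1$ elsewhere. Multiplying $\nu$ by the latter adds a multiple of $\sigma$ on block $i$. By~(\ref{eq:orth}) this changes neither the total mass nor the mean of any security. Each trader's first-order condition therefore holds, and by concavity and Lemma~\ref{lem:taker} the profile is an equilibrium.

\emph{The error.} The pool $\btheta(\vec a)$ equals $\htheta_0$. The payoff $z/(n+a)$ is at most $R/n$ and tends to $0$ on type 2, so $T(\htheta_0)\to0$. Its mean under $\nu$ is $-(1+o(1))\beta H/n+o(1)$. Hence
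\[
\KL(0\|\htheta_0)=T(\htheta_0)-\E_\nu\frac z{n+a}\;\to\;(\kappa-1)\ell .
\]
Permuting the blocks preserves $\nu$ and permutes $\htheta_1,\dots,\htheta_n$. Averaging any point of the affine hull over these permutations gives $\htheta_0$. By convexity, $\htheta_0$ minimizes $\KL(0\|\cdot)$ on the hull.

Finally,
\[
e^{T(\htheta_i)}=\Big(1-\frac1n\Big)\E_\nu e^{v}+\frac1n\,\E_\nu e^{y+z}.
\]
The first expectation tends to $e^\ell$, since type 3 contributes at most $e^{O(k)-R}$. The second is $O(1)$, since $y+z$ equals $R$ on type 1 and is negative otherwise. So $T(\htheta_i)\to\ell$, and $J(\vec a)=\frac n{n+a}\big(T(\htheta_1)-T(\htheta_0)\big)\to\ell$.
\end{proof}

By Theorem~\ref{thm:conv}(b), these equilibria are limits of myopic trading from suitable cash endowments. Letting $\kappa$ grow shows that some restriction on risk aversion is needed, as there is no bound in terms of $J$ alone. Theorem~\ref{thm:sharp} concerns the worst case over families; we do not claim that $\rho(\kappa-1)$ is the best constant for each individual family.

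\begin{example}
If $J$ may be large, the constant $\kappa-1$ is already optimal for the classical LMSR. Take outcomes $0,\dots,n$ with counting measure, and one security for each of the outcomes $1,\dots,n$. Let risk aversion be $\kappa a$ at negative wealth and $a$ at positive wealth. Given $L>0$, put $L'=L(n-1)(n+a)/(n+\kappa a)$. Trader $i$ has no cash, and
\[
a\delta_{ij}=\htheta_{ij}=L\quad(j\ne i),\qquad a\delta_{ii}=-L',\qquad\htheta_{ii}=-\kappa L' .
\]
Let $\htheta_0$ be the average belief. Each of its coordinates is $-\alpha L$, where $\alpha=(\kappa-1)(n-1)/(n+\kappa a)$, and the state is $\theta^*=0$. Each $u'(W_i)p_{\htheta_i}$ is constant, so this is an equilibrium. We have $\KL(0\|\btheta(\vec a))\ge\frac n{n+1}\alpha L-\log(n+1)$ and $J(\vec a)\le L+\log(n+1)$. Now let $L\to\infty$ and then $n\to\infty$.
\end{example}

\section{Exact Aggregation}\label{sec:exact}

The bound in Theorem~\ref{thm:main}(b) vanishes for exponential utility, for a single security, and for Gaussian payoffs. We finish by showing that in every other case the error is real. In particular, no non-exponential utility can be matched with a specially chosen non-Gaussian family of dimension two or more.

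\begin{theorem}\label{thm:exact}
Fix a regular minimal family and an $(a,\kappa)$-utility $u$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] For all $\theta,\htheta\in\Theta$ and any amount of cash, a trader with utility $u$, belief $\htheta$ and no shares moves the state from $\theta$ to $(1-t)\theta+t\htheta$ for some $t\in\bR$.
\item[\rm(ii)] For any initial state and any number of traders with utility $u$ and beliefs in the family, every equilibrium state equals $\btheta(\vec s)$ for some $s_i\in[a,\kappa a]$.
\item[\rm(iii)] The utility is exponential, or $d=1$, or $\phi$ is Gaussian under the members of the family.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (iii) implies (ii): either $\rho=0$, or we may apply the theorem with $\kappa=1$ and the actual coefficient of $u$. An optimal trade produces an equilibrium with $n=1$, so (ii) implies (i). Now assume (i), that $d\ge2$, and that $h$ is not affine. We show that $T$ is quadratic.

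Fix $\theta'\in\Theta$, and let all expectations be under $p_{\theta'}$. Put $X=\phi-\grad T(\theta')$ and $\Sigma=\grad^2T(\theta')$. Take $v\ne0$ and $z$ with $\la z,\Sigma v\ra=0$, and let $Y=\la v,X\ra$ and $Z=\la z,X\ra$. Then $\E Y=\E Z=\E[YZ]=0$. Our goal is $\E[Y^2Z]=0$.

We first find a trader who buys $\eps v$ and ends at $\theta'$ with a position of any prescribed value $m$. Consider
\[
\eta\mapsto\E\exp\big(\la\eta,X\ra-h(m+\eps Y)+h(m)\big)
\]
on a small closed ball around $0$. Since $h$ is Lipschitz, this function converges to $\E\,e^{\la\eta,X\ra}$ as $\eps\to0$, uniformly in $\eta$ and $m$. The limit has its unique minimum at $0$. So for small $\eps>0$ and every $m$ there is an interior minimizer $\eta$, and it satisfies
\begin{equation}\label{eq:foc}
\E\big[e^{\la\eta,X\ra}\,u'(m+\eps Y)\,X\big]=0 .
\end{equation}
Thus the position with wealth $m+\eps Y$ is optimal at $\grad T(\theta')$ for the belief $\htheta=\theta'+\eta$. By Lemma~\ref{lem:taker} and path independence of the cost, a trader with this belief and suitable cash moves the state from $\theta'-\eps v$ to $\theta'$. By (i), $\eta=s\eps v$ for a real number $s=s(\eps,m)$.

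Let $G=s\eps Y-h(m+\eps Y)+h(m)$. Then~(\ref{eq:foc}) gives $\E[e^GY]=\E[e^GZ]=0$. The first equation forces $s\in[a,\kappa a]$, since otherwise $e^G$ is strictly monotone in $Y$. Hence $|G|\le(\kappa-1)a\eps|Y|$. From $|e^G-1-G|\le G^2e^{|G|}$ we obtain
\begin{equation}\label{eq:second}
|\E[GY]|\le\E\big[G^2e^{|G|}|Y|\big],\qquad|\E[GZ]|\le\E\big[G^2e^{|G|}|Z|\big].
\end{equation}
Both right sides are $O(\eps^2)$ uniformly in $m$.

Let $m$ be a point where $h$ is differentiable, as almost every point is. Dominated convergence gives $\E[GY]/\eps=(s-h'(m))\E Y^2+o(1)$, so $s\to h'(m)$ by~(\ref{eq:second}). Then $G/\eps\to0$ pointwise, and dominated convergence in~(\ref{eq:second}) gives $\E[GZ]=o(\eps^2)$. Since $\E[GZ]=-\E[h(m+\eps Y)Z]$, the functions
\[
m\mapsto\eps^{-2}\,\E[h(m+\eps Y)Z]
\]
are uniformly bounded and tend to zero almost everywhere.

As $h$ is not affine, there is a smooth compactly supported $\psi$ with $\int\psi''h\neq0$. The function $\tilde h(t)=\int\psi(m)h(m+t)\,dm$ has a bounded third derivative, and $\tilde h''(0)\ne0$. Integrating against $\psi$ and applying Taylor's theorem,
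\[
0=\lim_{\eps\to0}\eps^{-2}\,\E[\tilde h(\eps Y)Z]=\tfrac12\tilde h''(0)\,\E[Y^2Z].
\]

So $\E[Y^2Z]=0$. This says that the cubic form $v\mapsto\E\la v,X\ra^3$ has zero derivative in every direction tangent to the ellipsoid $\la v,\Sigma v\ra=1$. The ellipsoid is connected because $d\ge2$, so the form is constant on it. Being odd, it is zero. Hence $\grad^3T(\theta')=0$. Since $\theta'$ was arbitrary, $T$ is quadratic on $\Theta$, and $\phi$ has a Gaussian moment generating function under each $p_\theta$.
\end{proof}

Applying this to any one non-exponential utility and comparing with Theorem~\ref{thm:main}(b), we see that $\rho=0$ exactly when $d=1$ or the payoffs are Gaussian. Thus, for traders with a common utility and the least $\kappa$ that describes it, the factor $\rho(\kappa-1)$ is zero precisely when the market always computes a weighted average.

\end{document}
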